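\documentclass[11pt,letterpaper]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{palatino,amsmath,amssymb,amsthm,algorithm,algorithmic}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\KL}{\mathsf{KL}}
\newcommand{\LS}{C_{\mathrm{LS}}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\sN}{\mathcal{N}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\osc}{osc}

\title{Preconditioning Two-Dimensional $\phi^4$ Theory:\\ A Cameron--Martin Log-Sobolev Inequality\\ Throughout the High-Temperature Phase}
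\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove that the two-dimensional lattice $\phi^4$ measure satisfies a log-Sobolev inequality in the Cameron--Martin norm of the free field, uniformly in both the lattice spacing and the volume. The constant depends only on upper bounds for the coupling and the susceptibility in physical units. We work on even periodic lattices without external field. The quartic term is not truncated and the bare mass may be negative, so the target is not log-smooth and need not be log-concave. The result covers the continuum limit throughout the high-temperature phase, where the norm is optimal. If the susceptibility is also bounded below, as it is in that limit, then the log-Sobolev constant of every linear preconditioner is determined, up to a constant factor, by how well it approximates the covariance. Under the same conditions, Fourier-accelerated Langevin dynamics started from the free field mixes in time $O(\log L)$ on a torus of physical side $L$. A discretization needs a number of gradient queries that is polynomial in $L$ and independent of the lattice spacing. The proof rests on a general criterion in which the failure of convexity is controlled only in expectation.
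\end{abstract}

\section{Introduction}
\label{sec:intro}
A gradient-based sampler for $\pi\propto\exp(-U)$ is usually run with a linear preconditioner $P\succ0$, the inverse of the mass matrix. The basic example is the diffusion
\begin{align}
\label{eq:langevin}
d\phi_t=-P\nabla U(\phi_t)\,dt+\sqrt{2P}\,dw_t .
\end{align}
In lattice field theory, taking $P$ to be diagonal in Fourier space is called \textit{Fourier acceleration} \cite{batrouni}. Its purpose is to keep the relaxation time bounded as the lattice is refined. It achieves this for a free field, where it makes all modes relax at the same rate.

Hofgard and Lindsey \cite{hl} recently showed how to learn the covariance of $\pi$ efficiently by Gaussian cooling, with the two-dimensional $\phi^4$ model as their main example. They assume that $\alpha B\preceq\nabla^2U\preceq B$ everywhere for some matrix $B$, which also guarantees that the covariance is a good preconditioner when $\alpha$ is of order one. For the $\phi^4$ model, this assumption requires truncating the quartic term and taking a positive bare mass. In the continuum limit, however, renormalization sends the bare mass to $-\infty$, and the potential becomes increasingly nonconvex.

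This leaves open the question that comes before estimation: \textit{is the covariance a good preconditioner for the actual field theory?} We show that in two dimensions it is, throughout the high-temperature phase and in the strong sense of a log-Sobolev inequality with a dimension-free constant.

\subsection{Contributions}
Let $\Lambda=a\Z^2/L\Z^2$ be the periodic lattice with spacing $a$ and side length $L$, so that the target has dimension $d=(L/a)^2$. Write $\int f=a^2\sum_{x\in\Lambda}f(x)$, $\langle f,f'\rangle=\int ff'$, and $\Delta f(x)=a^{-2}\sum_{y\sim x}(f(y)-f(x))$. Gradients, Hessians, and covariances are taken with respect to this inner product. For $\lambda>0$ and $m\in\R$, the $\phi^4$ measure is $\pi\propto\exp(-U)$ with
\begin{align}
\label{eq:model}
U(\phi)=\frac12\langle\phi,-\Delta\phi\rangle+\int V(\phi),\qquad V(t)=\frac\lambda4t^4+\frac m2t^2 .
\end{align}
We denote its covariance by $\Sigma$ and its susceptibility by $\chi=\int\E_\pi[\phi(0)\phi(x)]\,dx$. The free field has covariance $C=(1-\Delta)^{-1}$, and we set $\|f\|_{H^s}^2=\langle f,(1-\Delta)^sf\rangle$.

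The \textit{log-Sobolev constant} $\LS(P)$ of a preconditioner is the least number such that
\begin{align}
\label{eq:lsi}
\KL(\rho\|\pi)\le\frac{\LS(P)}{2}\,\E_\rho\langle u,Pu\rangle,\qquad u=\nabla\log\frac{d\rho}{d\pi},
\end{align}
for all $\rho$ with a smooth positive density. Along Equation~\ref{eq:langevin}, the divergence $\KL(\cdot\|\pi)$ then decays at least as fast as $\exp(-2t/\LS(P))$.

\begin{theorem}[Informal version of Theorems~\ref{th:main} and \ref{th:query} and Corollary~\ref{cor:cov}]
Suppose that $a\le1\le L$, that $L/a\ge4$ is even, and that $\lambda$ and $\chi$ are bounded. Then $\LS(C)=O(1)$, uniformly in $a$, $L$, and $m$. If $1/\chi$ is bounded as well, then for every $P\succ0$,
\begin{align*}
\LS(P)=\Theta\big(\|P^{-1/2}\Sigma P^{-1/2}\|\big).
\end{align*}
In that case Algorithm~\ref{alg:fa} samples from $\pi$ to total variation error $\eps$ with $\mathrm{poly}(L/\eps)$ gradient queries, independently of $a$.
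\end{theorem}

The inequality $\LS(C)=O(1)$ has the same form as Gross's inequality for the free field \cite{gross}: the gradient is measured in $H^{-1}$, the dual of the Cameron--Martin space. The bound on $\chi$ is necessary, because $\LS(C)\ge\chi$.

The difficulty lies in taking $a\to0$ and $L\to\infty$ together. The Hessian is very negative wherever the short-distance fluctuations of the field are unusually small. Such regions are rare, but they are present in a typical configuration once the volume is large. We handle them in three steps.
\begin{enumerate}
\item[(1)] We show that $\pi$ is a limit of Lipschitz images of Gaussian measures in the intermediate norm $H^{1/2}$. To do so, we extract high-frequency information from an entrywise correlation inequality and run stochastic localization with a metric that stiffens over time.
\item[(2)] We bound the failure of convexity in each unit cell by a function that has bounded mean and an arbitrarily small Lipschitz constant in $H^{1/2}$.
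\item[(3)] In an optimal transport proof of Equation~\ref{eq:lsi}, we absorb these local defects into the Jacobian term. A covariance inequality in nuclear norm treats all cells at once, with no loss in the volume.
\end{enumerate}
The third step applies to general targets and is stated separately as Proposition~\ref{prop:criterion}.

\subsection{Related Work}
\paragraph{Functional Inequalities for $\phi^4$ Measures.}
Two results are closest to ours. Bauerschmidt and Dagallier \cite{bd} proved that $\LS(I)=O(1)$ whenever the susceptibility is bounded, in two and three dimensions and uniformly in the volume. Their inequality uses the $L^2$ norm of the gradient and therefore describes the unpreconditioned dynamics. Kunick and Tsatsoulis \cite{kt} proved a Poincar\'e inequality in two dimensions with the $H^{-s}$ norm of the gradient for every $s<1$. They work on a fixed torus, with a mass above a threshold that depends on the torus, and they ask whether this dependence can be removed. In two dimensions, our theorem strengthens both results: it reaches the endpoint $s=1$, controls entropy, and holds in the whole high-temperature phase uniformly in the volume. Localized bounds on the lower spectral tail of the Hessian also appear in recent work of Barashkov, Di Ges\`u, and Laarne \cite{bdl} on $L^2$ convergence of kinetic dynamics.

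\paragraph{Fourier Acceleration and Learned Preconditioners.}
Christ and Wickenden \cite{cw} study Fourier acceleration in perturbation theory. Jona-Lasinio and Mitter \cite{jm} constructed a preconditioned dynamics for the continuum model in finite volume, where the target has a density with respect to the free field. Such a density is also the starting point of function-space MCMC \cite{crsw,hsv}, but it degenerates as $L\to\infty$. The cost of learning a preconditioner under global Hessian bounds is analyzed in \cite{hmn,hl}.

\paragraph{Localization and Optimal Transport.}
Step (1) builds on stochastic localization \cite{eldan}, the multiscale criterion of \cite{bb}, and the Brownian transport map \cite{ms}. Lipschitz transport for field theories is studied in \cite{shenfeld}. The use of the Ding--Song--Sun inequality \cite{dss} to control tilted $\phi^4$ measures is due to \cite{bd}. Step (2) uses Nelson's classical device of treating low frequencies by positivity and high frequencies as an error. Step (3) starts from the transport proofs of \cite{ov,ce}. Retaining the Jacobian remainder and combining it with an $L^1$ Poincar\'e inequality is an idea found in \cite{bk}.

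\section{Fourier-Accelerated Langevin Algorithm}
\label{sec:algorithm}
We use a standard discretization of Equation~\ref{eq:langevin} with $P=C$. It integrates the free-field dynamics exactly and freezes the remaining force during each step. A step costs one gradient query and $O(d\log d)$ further operations.

\begin{algorithm}
\caption{Fourier-Accelerated Langevin Monte Carlo}
\label{alg:fa}
\begin{algorithmic}[1]
\REQUIRE Gradient oracle $\nabla U$, step size $\eta>0$, number of steps $N$.
\STATE Draw $\phi_0\sim\sN(0,C)$
\FOR{$k=0,\ldots,N-1$}
\STATE Draw $\xi_k\sim\sN(0,C)$
\STATE $\phi_{k+1}\gets\phi_k-(1-e^{-\eta})\,C\nabla U(\phi_k)+\sqrt{1-e^{-2\eta}}\,\xi_k$
\ENDFOR
\RETURN $\phi_N$
\end{algorithmic}
\end{algorithm}

We first reduce the log-Sobolev inequality to two properties of the target. For the rest of this section, $\pi\propto\exp(-U)$ is a general probability measure on a Euclidean space with norm $\|\cdot\|$.

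\begin{definition}
Let $\|\cdot\|_\circ\ge\|\cdot\|$ be a second Euclidean norm. We call $\pi$ a \textit{$K_0$-Gaussian image in $\|\cdot\|_\circ$} if it is a weak limit of laws of random vectors $T(Z)$, where $Z$ is a standard Gaussian vector of some finite dimension and $\|T(z)-T(z')\|_\circ\le K_0|z-z'|$.
\end{definition}

Fix an orthogonal decomposition of the space, and write $v=\sum_Qv_Q$ for the corresponding components of a vector. Set
\begin{align*}
G_Q(v)=\frac{\|v_Q\|^2}{1+\|v_Q\|^2},\qquad \omega(r)=\frac{1+7r}{8}.
\end{align*}

\begin{proposition}
\label{prop:criterion}
Let $U$ be a polynomial whose Hessian is bounded below, let $A\succ0$, and suppose that $\pi$ is a $K_0$-Gaussian image in $\|\cdot\|_\circ$. Suppose that there are functions $W_Q\ge0$ with $\E_\pi W_Q\le K_1$ such that, for all $y$, $y'$, and $v$,
\begin{gather}
\label{eq:defect}
\int_0^1\omega(r)\langle v,\nabla^2U(y+rv)v\rangle\,dr\ge\frac14\langle v,Av\rangle-K_1\|v\|^2-\sum_QW_Q(y)G_Q(v),\\
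\label{eq:lip}
\Big(\sum_Q|W_Q(y)-W_Q(y')|^2\Big)^{1/2}\le\ell\,\|y-y'\|_\circ,
\end{gather}
where $\ell=1/(32K_0^2)$. Then $\LS(A^{-1})$ is bounded by a constant depending only on $K_0$ and $K_1$.
\end{proposition}

The proof is in Appendix~\ref{app:criterion}. The bound depends neither on the number of components nor on the lower bound for the Hessian.

\section{Log-Sobolev Constant and Query Complexity}
\label{sec:main}
We return to the model in Equation~\ref{eq:model}. Fix $g\ge1$. From now on, $K$ denotes a positive constant that depends only on $g$ and may change from line to line.

\begin{assumption}
\label{asmp:main}
We have $0<a\le1\le L$, the ratio $L/a\ge4$ is an even integer, $0<\lambda\le g$, and $\chi\le g$.
\end{assumption}

\begin{theorem}
\label{th:main}
Under Assumption~\ref{asmp:main}, $\LS(C)\le K$. Equivalently, every smooth compactly supported $f$ satisfies
\begin{align*}
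\Ent_\pi(f^2)\le2K\,\E_\pi\|\nabla f\|_{H^{-1}}^2 .
\end{align*}
\end{theorem}

To apply Proposition~\ref{prop:criterion}, we divide $\Lambda$ into rectangular \textit{cells} $Q$ with side lengths in $[1,4]$ and let $v_Q$ be the restriction of $v$ to $Q$. The next two propositions are proved in Appendices~\ref{app:transport} and \ref{app:defect}.

\begin{proposition}
\label{prop:image}
Under Assumption~\ref{asmp:main}, $\pi$ is a $K$-Gaussian image in $\|\cdot\|_{H^{1/2}}$.
\end{proposition}

\begin{proposition}
\label{prop:defect}
Under Assumption~\ref{asmp:main}, for every $\ell>0$ there are a constant $K_1=K_1(g,\ell)$ and functions $W_Q\ge0$ with $\E_\pi W_Q\le K_1$ that satisfy Equations~\ref{eq:defect} and \ref{eq:lip} with $A=1-\Delta$ and $\|\cdot\|_\circ=\|\cdot\|_{H^{1/2}}$.
\end{proposition}

Since $\nabla^2U\succeq m$, Theorem~\ref{th:main} follows from Propositions~\ref{prop:criterion}, \ref{prop:image}, and \ref{prop:defect}. It gives the following guarantees, which require no warm start.

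\begin{theorem}
\label{th:query}
Suppose that Assumption~\ref{asmp:main} holds and $\chi\ge1/g$.
\begin{enumerate}
\item[(i)] The law $\rho_t$ of Equation~\ref{eq:langevin} with $P=C$ and $\rho_0=\sN(0,C)$ satisfies $\KL(\rho_t\|\pi)\le KL^2e^{-t/K}$.
\item[(ii)] For every $\eps\in(0,1)$, there are $\eta>0$ and $N\le KL^8\eps^{-5}\log^2(2L/\eps)$, depending only on $g$, $L$, and $\eps$, such that the law of the output of Algorithm~\ref{alg:fa} is within total variation distance $\eps$ of $\pi$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:query}. We have not optimized the exponents in (ii). The point is that, at fixed physical volume, the number of queries stays bounded as $d\to\infty$.

\section{Examples and Applications}
\label{sec:examples}
\subsection{Learned Mass Matrices}
Theorem~\ref{th:main} determines the log-Sobolev constant of every linear preconditioner, whether or not it is translation-invariant.

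\begin{corollary}
\label{cor:cov}
Suppose that Assumption~\ref{asmp:main} holds and $\chi\ge1/g$. Then $K^{-1}C\preceq\Sigma\preceq KC$, and for every $P\succ0$,
\begin{align*}
\|P^{-1/2}\Sigma P^{-1/2}\|\le\LS(P)\le K\|P^{-1/2}\Sigma P^{-1/2}\| .
\end{align*}
\end{corollary}
\begin{proof}
The first claim is contained in Lemma~\ref{lem:twopoint}(a,b). Equation~\ref{eq:lsi} implies the Poincar\'e inequality, which on linear functions reads $\Sigma\preceq\LS(P)P$. For the upper bound, insert $C\preceq K\Sigma\preceq K\|P^{-1/2}\Sigma P^{-1/2}\|P$ into Theorem~\ref{th:main}.
\end{proof}

The experiments in \cite{hl} assess a learned preconditioner through $\kappa_{\mathrm{rel}}$, the condition number of $P^{-1/2}\Sigma P^{-1/2}$. If the unit of time is fixed by scaling $P$ so that the least eigenvalue of this matrix is one, Corollary~\ref{cor:cov} says that $\kappa_{\mathrm{rel}}\le\LS(P)\le K\kappa_{\mathrm{rel}}$. Thus $\kappa_{\mathrm{rel}}$ is the correct figure of merit for the untruncated model. Without preconditioning, it is of order $a^{-2}$.

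The corollary can also be read in lattice units. Consider an $n\times n$ lattice of unit spacing, with $n\ge4$ even, coupling $\lambda_0$, and susceptibility $\chi_0\in[1,n^2]$. Choosing $a=\chi_0^{-1/2}$ turns this model into Equation~\ref{eq:model} with $\chi=1$ and $\lambda=\lambda_0\chi_0$. Hence $\LS(\Sigma)$ is bounded in terms of the dimensionless coupling $\lambda_0\chi_0$ alone.

\subsection{The Continuum Limit}
Fix $\lambda>0$ and $\mu\in\R$, and write $C(x)$ for the convolution kernel of $C$. The continuum theory is obtained by letting $a\to0$ with
\begin{align}
\label{eq:counterterm}
m=\mu-3\lambda C(0)+6\lambda^2\int C(x)^3\,dx,
\end{align}
which tends to $-\infty$ logarithmically. There is a critical value $\mu_c(\lambda)\in\R$ such that $\chi$ is bounded uniformly in $a$ and $L$ for $\mu>\mu_c(\lambda)$ and unbounded for $\mu<\mu_c(\lambda)$; see \cite[Section 1]{bd}. The first range is the high-temperature phase. There, Lemma~\ref{lem:twopoint}(a,b) gives $1/\chi\le\mu+K$, so all of our results apply with constants depending only on $\lambda$ and $\mu$.

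\begin{corollary}
Let $\mu>\mu_c(\lambda)$. Let $\nu$ be a limit, in the sense of finite-dimensional distributions, of the measures given by Equations~\ref{eq:model} and \ref{eq:counterterm} as $a\to0$ and $L\to\infty$ with $L/a$ even. Then
\begin{align*}
\Ent_\nu(F^2)\le K(\lambda,\mu)\,\E_\nu\|\nabla F\|_{H^{-1}(\R^2)}^2
\end{align*}
for every $F(\phi)=f(\langle\phi,\varphi_1\rangle,\ldots,\langle\phi,\varphi_n\rangle)$ with $f\in C_b^1(\R^n)$ and $\varphi_i\in C_c^\infty(\R^2)$.
\end{corollary}
\begin{proof}
Theorem~\ref{th:main} extends to such functions by approximation. The lattice Gram matrices $\langle\varphi_i,C\varphi_j\rangle$ converge to their continuum values, so both sides pass to the limit.
\end{proof}

\section{Conclusion}
For two-dimensional $\phi^4$ theory in the high-temperature phase, preconditioning with the covariance gives a log-Sobolev constant independent of the lattice spacing and the volume. Covariance estimation is therefore the right goal for this model, even though global Hessian bounds fail. Our constants depend on $g$, and we make no claim at the critical point. The proof does not extend as it stands to three dimensions, where the field is too rough for the product estimates in Appendix~\ref{app:defect}. It also relies on a correlation inequality for one-component fields. Proposition~\ref{prop:criterion} has neither restriction and may be useful for other nonconvex targets.

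\begin{thebibliography}{99}\small
\bibitem{as} S. Aida and D. Stroock. Moment estimates derived from Poincar\'e and logarithmic Sobolev inequalities. \textit{Math. Res. Lett.} 1 (1994).
\bibitem{bgl} D. Bakry, I. Gentil, and M. Ledoux. \textit{Analysis and Geometry of Markov Diffusion Operators}. Springer, 2014.
\bibitem{bdl} N. Barashkov, G. Di Ges\`u, and P. Laarne. $L^2$ convergence rates for singular stochastic wave dynamics. arXiv:2610.17815.
\bibitem{bk} F. Barthe and A. Kolesnikov. Mass transport and variants of the logarithmic Sobolev inequality. \textit{J. Geom. Anal.} 18 (2008).
\bibitem{batrouni} G. Batrouni, G. Katz, A. Kronfeld, G. Lepage, B. Svetitsky, and K. Wilson. Langevin simulations of lattice field theories. \textit{Phys. Rev. D} 32 (1985).
\bibitem{bb} R. Bauerschmidt and T. Bodineau. Log-Sobolev inequality for the continuum sine-Gordon model. \textit{Comm. Pure Appl. Math.} 74 (2021).
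\bibitem{bd} R. Bauerschmidt and B. Dagallier. Log-Sobolev inequality for the $\varphi^4_2$ and $\varphi^4_3$ measures. \textit{Comm. Pure Appl. Math.} 77 (2024). Numbering as in arXiv:2202.02295.
\bibitem{bfs} D. Brydges, J. Fr\"ohlich, and A. Sokal. A new proof of the existence and nontriviality of the continuum $\varphi^4_2$ and $\varphi^4_3$ quantum field theories. \textit{Comm. Math. Phys.} 91 (1983).
\bibitem{caff} L. Caffarelli. The regularity of mappings with a convex potential. \textit{J. Amer. Math. Soc.} 5 (1992).
\bibitem{cw} N. Christ and E. Wickenden. Fourier acceleration, the HMC algorithm and renormalizability. arXiv:1812.05281.
\bibitem{ce} D. Cordero-Erausquin. Some applications of mass transport to Gaussian-type inequalities. \textit{Arch. Ration. Mech. Anal.} 161 (2002).
\bibitem{cf} D. Cordero-Erausquin and A. Figalli. Regularity of monotone transport maps between unbounded domains. \textit{Discrete Contin. Dyn. Syst.} 39 (2019).
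\bibitem{crsw} S. Cotter, G. Roberts, A. Stuart, and D. White. MCMC methods for functions: modifying old algorithms to make them faster. \textit{Statist. Sci.} 28 (2013).
\bibitem{dss} J. Ding, J. Song, and R. Sun. A new correlation inequality for Ising models with external fields. \textit{Probab. Theory Related Fields} 186 (2023).
\bibitem{eldan} R. Eldan. Thin shell implies spectral gap up to polylog via a stochastic localization scheme. \textit{Geom. Funct. Anal.} 23 (2013).
\bibitem{fss} J. Fr\"ohlich, B. Simon, and T. Spencer. Infrared bounds, phase transitions and continuous symmetry breaking. \textit{Comm. Math. Phys.} 50 (1976).
\bibitem{gross} L. Gross. Logarithmic Sobolev inequalities. \textit{Amer. J. Math.} 97 (1975).
\bibitem{hsv} M. Hairer, A. Stuart, and S. Vollmer. Spectral gaps for a Metropolis--Hastings algorithm in infinite dimensions. \textit{Ann. Appl. Probab.} 24 (2014).
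\bibitem{hmn} M. Hird, F. Maire, and J. Negrea. A non-asymptotic analysis for learning and applying a preconditioner in MCMC. arXiv:2602.10714.
\bibitem{hl} J. Hofgard and M. Lindsey. Efficient mass matrix estimation with Gaussian cooling. arXiv:2610.04806.
\bibitem{jm} G. Jona-Lasinio and P. Mitter. On the stochastic quantization of field theory. \textit{Comm. Math. Phys.} 101 (1985).
\bibitem{kt} F. Kunick and P. Tsatsoulis. Gradient-type estimates for the dynamic $\varphi^4_2$-model. arXiv:2202.11036.
\bibitem{lz} T. Lyons and W. Zheng. A crossing estimate for the canonical process on a Dirichlet space and a tightness result. \textit{Ast\'erisque} 157--158 (1988).
\bibitem{ms} D. Mikulincer and Y. Shenfeld. The Brownian transport map. \textit{Probab. Theory Related Fields} 190 (2024).
\bibitem{ov} F. Otto and C. Villani. Generalization of an inequality by Talagrand and links with the logarithmic Sobolev inequality. \textit{J. Funct. Anal.} 173 (2000).
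\bibitem{shenfeld} Y. Shenfeld. Exact renormalization groups and transportation of measures. \textit{Ann. Henri Poincar\'e} 25 (2024).
\end{thebibliography}

\clearpage
\appendix
\section{Outline}
Appendix~\ref{app:notation} states the known inequalities that we use and derives bounds on the two-point function. Appendix~\ref{app:transport} proves Proposition~\ref{prop:image}, which is then used in Appendix~\ref{app:defect} to prove Proposition~\ref{prop:defect}. Appendix~\ref{app:criterion} proves the general criterion, Proposition~\ref{prop:criterion}, and can be read independently. Appendix~\ref{app:query} proves Theorem~\ref{th:query}. Assumption~\ref{asmp:main} is in force everywhere except in Appendix~\ref{app:criterion}.

\section{Notation and Technical Background}
\label{app:notation}
We write $c$ for positive universal constants, and a subscript on $c$ or $K$ indicates further dependence. Convolution on $\Lambda$ is denoted by $\star$. The Fourier transform is $\widehat f(k)=\int f(x)e^{-ik\cdot x}dx$ for $k\in\frac{2\pi}L\Z^2\cap(-\frac\pi a,\frac\pi a]^2$, and $dk$ is $L^{-2}$ times counting measure. The symbol $\epsilon(k)$ of $-\Delta$ is comparable to $|k|^2$. Let $C_M=(M-\Delta)^{-1}$, so that $C=C_1$. Since $L\ge1$, comparison with integrals over $\R^2$ gives
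\begin{align}
\label{eq:sums}
\|\widehat C\|_{L^r(dk)}\le c_r\quad(r>1),\qquad
\int\big(\min\{g,1/\epsilon\}-\widehat C_M\big)_+dk\le K\log(1+M)\quad(M\ge1).
\end{align}

For an operator $R\succeq0$ and a field $h$, define
\begin{align*}
\pi_{R,h}(d\phi)\propto\exp\big(-\tfrac12\langle\phi,R\phi\rangle+\langle h,\phi\rangle\big)\,\pi(d\phi).
\end{align*}
For scalars $M\ge0$, the measures $\pi_{M,0}$ form the Gaussian cooling path. We set
\begin{align*}
S_M(x)=\E_{\pi_{M,0}}[\phi(0)\phi(x)],\qquad \chi_M=\int S_M,\qquad b_M=m+3\lambda S_M(0),
\end{align*}
and we omit the subscript when $M=0$. We use the following known facts.
\begin{enumerate}
\item[(F1)] \textit{Correlation inequalities} (\cite{dss}; \cite[Proposition 2.4]{bd}; Griffiths' second inequality). For all $M\ge0$, $h$, $x$, and $y$,
\[0\le\Cov_{\pi_{M,h}}(\phi(x),\phi(y))\le S_M(x-y)\le S(x-y).\]
\item[(F2)] \textit{Gaussian domination} \cite{fss}. If $\int f=0$, then $\E_\pi e^{\langle f,\phi\rangle}\le\exp\big(\frac12\langle f,(-\Delta)^{-1}f\rangle\big)$. This is where we use that $L/a$ is even.
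\item[(F3)] \textit{Skeleton inequality} (\cite{bfs}; \cite[Proposition 4.3]{bd}). For $M\ge0$ and $M'>0$, pointwise,
\[S_M\le C_{M'}-(b_M+M-M')\,C_{M'}\star S_M+6\lambda^2\,C_{M'}\star S_M^3\star S_M .\]
\item[(F4)] \textit{Cram\'er--Rao inequality.} The mean Hessian $-\Delta+M+b_M$ of the potential of $\pi_{M,0}$ is positive definite, and $\widehat S_M\ge(\epsilon+M+b_M)^{-1}$.
\item[(F5)] \textit{Moment bounds} \cite{as}. If $F$ is a polynomial with values in a Euclidean space and $p\ge2$, then
\[\|F-\E_\pi F\|_{L^p(\pi)}\le c\sqrt{p\,\LS(P)}\;\big\|\,\|(\nabla F)P^{1/2}\|_{\HS}\big\|_{L^p(\pi)} .\]
The vector-valued case follows from the scalar case, applied to $|F-\E_\pi F|$, and the Poincar\'e inequality.
\end{enumerate}

\begin{lemma}
\label{lem:twopoint}
The following bounds hold.
\begin{enumerate}
\item[(a)] $\widehat S\le\min\{\chi,1/\epsilon\}\le K\widehat C$. Moreover, $\int S^3\le K$ and $S(0)-C(0)\le K$.
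\item[(b)] $1/\chi\le b\le1/\chi+K$. If $\chi\ge1/g$, then $\widehat S\ge\widehat C/K$ and $|m+3\lambda C(0)|\le K$.
\item[(c)] There is $M_0=M_0(g)$ such that, for $M\ge M_0$, we have $S_M\le C_M+E_M$ pointwise, where $E_M\ge0$ is even and $\int E_M\le KM^{-2}\log M$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Since $S\ge0$, we have $\widehat S\le\chi$. Expanding (F2) to second order gives $\widehat S\le1/\epsilon$. The other two bounds follow from Equation~\ref{eq:sums} and the Hausdorff--Young inequality $\|S\|_3\le\|\widehat S\|_{3/2}$.

(b) The lower bound on $b$ is (F4) at $k=0$. Integrating (F3) with $M=0$ and $M'=1$ gives $b\chi\le1+6\lambda^2\chi\int S^3$, which is the upper bound. If $\chi\ge1/g$, then $b\le K$ and $\widehat S\ge(\epsilon+K)^{-1}$. It follows that $C(0)-S(0)\le K\int\widehat C^2\,dk\le K$. Hence $m+3\lambda C(0)=b+3\lambda(C(0)-S(0))$ is bounded.

(c) Let $M\ge2$. If $b_M<0$, then $\widehat S_M\ge\widehat C_M$ by (F4). Using $b>0$, part (a), and Equation~\ref{eq:sums}, we get
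\[-b_M\le b-b_M=3\lambda\int(\widehat S-\widehat S_M)\,dk\le K\log M .\]
So $b_M\ge-K\log M$ in all cases. Now (F3) with $M'=M$ gives $S_M\le C_M+E_M$, where
\[E_M=(K\log M)\,C_M\star S_M+6\lambda^2\,C_M\star S_M^3\star S_M .\]
Since $\int S_M^3\le\int S^3\le K$, we have $\int E_M\le K\chi_M(\log M)/M$. Together with $\chi_M\le1/M+\int E_M$, this gives $\chi_M\le2/M$ for large $M$, and the claim follows.
\end{proof}

\section{Lipschitz Transport in $H^{1/2}$}
\label{app:transport}
\subsection{Covariance Bounds in an Arbitrary External Field}
The entrywise bound (F1) is usually used to control the operator norm of the covariance. Combined with the positivity of the entries, it also gains a factor of two at high frequencies.

\begin{lemma}
\label{lem:half}
There are $K_2,M_1$, depending only on $g$, such that for all $M\ge M_1$ and all $h$,
\[\Cov(\pi_{M,h})\preceq(M+\Xi_M)^{-1},\qquad \Xi_M:=\tfrac13\min\{-\Delta,M\}-K_2\log M,\]
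and $M+\Xi_M\succ0$.
\end{lemma}
\begin{proof}
Let $\Sigma'=\Cov(\pi_{M,h})$, let $\overline S$ be convolution with $C_M+E_M$, and let $e=\int E_M$. Write $f=f_+-f_-$ with $f_\pm\ge0$ and $|f|=f_++f_-$. By (F1), $\langle f_+,\Sigma'f_-\rangle\ge0$. Therefore
\[\langle f,\Sigma'f\rangle\le\langle f_+,\overline Sf_+\rangle+\langle f_-,\overline Sf_-\rangle=\tfrac12\langle f,\overline Sf\rangle+\tfrac12\langle|f|,\overline S|f|\rangle .\]
Since $\overline S\preceq C_M+e\preceq1/M+e$, we obtain $\Sigma'\preceq\frac12(C_M+1/M)+e$. The symbol of $\frac12(C_M+1/M)$ is $1/y$, where
\[y=M+\frac{M\epsilon}{2M+\epsilon}\in\big[M+\tfrac13\min\{\epsilon,M\},\,2M\big].\]
Finally, $(1/y+e)^{-1}\ge y-ey^2\ge y-4M^2e$, and $4M^2e\le K_2\log M$ by Lemma~\ref{lem:twopoint}(c).
\end{proof}

A standard application of Pr\'ekopa's theorem transfers this bound to nonscalar perturbations.

\begin{lemma}
\label{lem:transfer}
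Let $M\ge M_1$ and $0\preceq R\prec M$, and suppose that $R+\Xi_M\succ0$. Then $\Cov(\pi_{R,h})\preceq(R+\Xi_M)^{-1}$ for all $h$.
\end{lemma}
\begin{proof}
Let $\mathcal Z_R(h)$ be the normalizing constant of $\pi_{R,h}$, so that $\nabla^2\log\mathcal Z_R(h)=\Cov(\pi_{R,h})$. Put $A_1=M-R$ and $A_2=R+\Xi_M$. Then $\mathcal Z_R(h)=\E\,\mathcal Z_M(h+\xi)$ for $\xi\sim\sN(0,A_1)$. By Lemma~\ref{lem:half}, the function $\zeta(z)=\mathcal Z_M(z)\exp(-\frac12\langle z,(A_1+A_2)^{-1}z\rangle)$ is log-concave. We have
\[\mathcal Z_R(h)\,e^{-\frac12\langle h,A_2^{-1}h\rangle}\propto\int\zeta(z)\,e^{-q(z,h)/2}\,dz,\]
where
\[q(z,h)=\langle z-h,A_1^{-1}(z-h)\rangle+\langle h,A_2^{-1}h\rangle-\langle z,(A_1+A_2)^{-1}z\rangle .\]
For each $z$, the minimum of $q$ over $h$ is zero. Thus $q$ is a nonnegative quadratic form, and the integrand is jointly log-concave. By Pr\'ekopa's theorem, the integral is log-concave in $h$, which is the claim.
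\end{proof}

\subsection{Localization with a Time-Dependent Metric}
\begin{proof}[Proof of Proposition~\ref{prop:image}]
Choose $t_0=t_0(g)\ge2$ such that $t_0^2\ge M_1$ and $4K_2\log t\le t$ for $t\ge t_0$. Define commuting operators
\[\Omega=\Big(1-\frac{\Delta}{2t_0}\Big)^{1/2},\qquad B_t=\min\big\{\Omega,\max\{1,t/t_0\}\big\},\qquad R_t=\int_0^tB_s\,ds .\]
We claim that, for all $t$ and $h$,
\begin{align}
\label{eq:beta}
\Cov(\pi_{R_t,h})\preceq\beta(t)B_t^{-1},\qquad
\beta(t):=\begin{cases}g,&t\le t_0,\\(t-2K_2\log t)^{-1},&t>t_0.\end{cases}
\end{align}
For $t\le t_0$, we have $B_t=1$ and $R_t=t$, so the claim follows from (F1). For $t>t_0$, take $M=t^2$. Then $R_t\preceq t^2/t_0\prec M$, and
\[tB_t-R_t=\int_0^ts\dot B_s\,ds=\frac{t_0}2(B_t^2-1)\preceq\frac14\min\{-\Delta,M\}.\]
Hence $R_t+\Xi_M\succeq tB_t-2K_2\log t\succeq(t-2K_2\log t)B_t$, and Lemma~\ref{lem:transfer} gives Equation~\ref{eq:beta}. Since $\beta(t)-1/t$ is integrable at infinity,
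\begin{align}
\label{eq:growth}
\exp\int_t^T\beta(s)\,ds\le K\,\frac{1+T}{1+t},\qquad0\le t\le T .
\end{align}

Let $X\sim\pi$, let $\widetilde w$ be an independent Brownian motion, and set $h_t=R_tX+\int_0^tB_s^{1/2}d\widetilde w_s$. By Bayes' formula, the law of $X$ given $(h_s)_{s\le t}$ is $\pi_{R_t,h_t}$. Let $\mathsf m_t(h)$ denote the mean of $\pi_{R_t,h}$. By the innovation theorem,
\begin{align}
\label{eq:sde}
dh_t=B_t\,\mathsf m_t(h_t)\,dt+B_t^{1/2}dw_t,\qquad h_0=0,
\end{align}
for a Brownian motion $w$. We have $\nabla\mathsf m_t(h)=\Cov(\pi_{R_t,h})$, so the drift is globally Lipschitz. The noise is additive and $B_t^{1/2}$ is Lipschitz in $t$. Consequently, Equation~\ref{eq:sde} can be solved for every continuous path $w$, and $h_T$ depends continuously on $w$ in the uniform norm.

Shift $w$ by a path $k$ with $k_0=0$ and $\dot k\in L^2$, and let $\delta_t$ be the resulting change in $h_t$. Then $\dot\delta_t=B_t\Sigma_t\delta_t+B_t^{1/2}\dot k_t$, where $\Sigma_t$ is an average of the covariances in Equation~\ref{eq:beta}. Put $q_t=\|B_t^{-1/2}\delta_t\|$. Because $B_t^{-1}$ is nonincreasing,
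\[\tfrac{d}{dt}q_t^2\le2\langle\delta_t,\Sigma_t\delta_t\rangle+2q_t\|\dot k_t\|\le2\beta(t)q_t^2+2q_t\|\dot k_t\| .\]
Gr\"onwall's inequality, Equation~\ref{eq:growth}, and Cauchy--Schwarz give
\[q_T\le K(1+T)\int_0^T\frac{\|\dot k_t\|}{1+t}\,dt\le K(1+T)\Big(\int_0^T\|\dot k_t\|^2dt\Big)^{1/2}.\]
For large $T$, we have $B_T=\Omega\succeq K^{-1}(1-\Delta)^{1/2}$. The field $X_T=(1+T)^{-1}\Omega^{-1}h_T$ therefore changes by at most $K(\int\|\dot k_t\|^2dt)^{1/2}$ in $H^{1/2}$ under the shift.

Now replace $w$ by its piecewise linear interpolation on a grid. Then $X_T$ becomes a $K$-Lipschitz function, into $H^{1/2}$, of the normalized increments, which form a standard Gaussian vector. Refining the grid recovers the law of $X_T$. Finally, $X_T\to X$ in probability as $T\to\infty$, because $R_T/T\to\Omega$.
\end{proof}

\section{Convexity up to a Lipschitz Defect}
\label{app:defect}
\subsection{Cells and Local Norms}
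Partition each side of the torus into intervals containing between $\lceil1/a\rceil$ and $2\lceil1/a\rceil$ sites. Their products are the cells, whose sides have length in $[1,4]$. Repeatedly split each interval as evenly as possible, leaving single sites unchanged, until only single sites remain. Let $J$ be the number of rounds. For $0\le j\le J$, products of the intervals after $j$ rounds are the \textit{blocks of generation $j$}. Their side lengths lie in $[2^{-j}/2,\,12\cdot2^{-j}]$. Let $\Pi_j$ be the operator that averages over these blocks, and let $\Pi_j$ be the identity for $j>J$.

Let $Z=Z(\phi)=\phi^2-S(0)$. For each cell $Q$, define
\begin{align*}
\mathsf N_Q(\phi)&=1+\sup_{j\ge0}2^{-j/36}\|\Pi_j\phi\|_{L^\infty(Q)}+\sup_{j\ge0}2^{-7j/8}\|\Pi_jZ\|_{L^\infty(Q)},\\
[\psi]_Q&=\|\psi\|_{L^2(Q)}+\sup_{j\ge0}2^{j/4}\|\psi-\Pi_j\psi\|_{L^2(Q)} .
\end{align*}
The Poincar\'e inequality on blocks gives $\|\psi-\Pi_j\psi\|\le c\min\{\|\psi\|,2^{-j}\|\psi\|_{H^1}\}$. Splitting $\psi$ at frequency $2^j$ then shows that $\|\psi-\Pi_j\psi\|\le c2^{-j/2}\|\psi\|_{H^{1/2}}$. Bounding the squared supremum by a sum, we find
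\begin{align}
\label{eq:local}
\sum_Q[\psi]_Q^2\le c\,\|\psi\|_{H^{1/2}}^2 .
\end{align}

\begin{lemma}
\label{lem:moments}
For every cell $Q$, we have $\E_\pi\mathsf N_Q^{12}\le K$.
\end{lemma}
\begin{proof}
Fix $p=200$. Proposition~\ref{prop:image} and the Gaussian log-Sobolev inequality give $\LS(C^{1/2})\le K$. We first note that
\begin{align}
\label{eq:linear}
\|\langle f,\phi\rangle\|_{L^p(\pi)}\le K\|f\|_{H^{-1}}
\end{align}
for every $f$. Indeed, (F5) applies to the part of $f$ with $\epsilon(k)\le1$, and (F2) applies to the rest.

Let $f$ be the indicator of a block of generation $j$, normalized so that $\int f=1$. Then $|\widehat f|\le1$ and $\int|\widehat f|^2dk\le c4^j$, so $\||\widehat f|^2\|_{L^r(dk)}\le c4^{j/r}$ for $r\ge1$. Equations~\ref{eq:sums} and \ref{eq:linear} and H\"older's inequality with $r=72$ give
\[\|\langle f,\phi\rangle\|_{L^p(\pi)}\le K2^{j/72}.\]
Next, $\langle f,Z\rangle$ has mean zero and gradient $2f\phi$. For an orthonormal basis $(e_i)$, we have $\|f\phi\|_{H^{-1/2}}^2=\sum_i\langle fC^{1/4}e_i,\phi\rangle^2$. By (F5), Minkowski's inequality, and Equation~\ref{eq:linear},
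\begin{align*}
\|\langle f,Z\rangle\|_{L^p(\pi)}^2&\le K\Tr(fCfC^{1/2})=K\iint|\widehat f(k-k')|^2\,\widehat C(k)\,\widehat C(k')^{1/2}\,dk\,dk'\\
&\le K\big\||\widehat f|^2\big\|_{4/3}\,\|\widehat C\|_{8/7}\,\|\widehat C^{1/2}\|_{8/3}\le K2^{3j/2},
\end{align*}
where the second line uses Young's inequality and Equation~\ref{eq:sums}. A cell contains at most $4^j$ blocks of generation $j$. Therefore
\[\E_\pi\mathsf N_Q^p\le K\sum_{j\ge0}4^j\big(2^{-pj/72}+2^{-pj/8}\big)\le K.\qedhere\]
\end{proof}

\subsection{A Deterministic Estimate on One Cell}
In the next lemma, all spatial norms are taken over $Q$. We write $\|v\|_*^2=\|v\|_2^2+\|\partial v\|_2^2$, where $\partial v$ is the lattice gradient on edges with both endpoints in $Q$. The essential feature of the estimate is its sublinear dependence on $[\psi]_Q$.

\begin{lemma}
\label{lem:pathwise}
For all fields $\phi$, $\psi$, and $v$,
\[\int_0^1\omega(r)\int_QV''(\phi+\psi+rv)\,v^2\,dx\,dr\ge-\frac14\|v\|_*^2-K\,\mathsf N_Q(\phi)^6\,(1+[\psi]_Q)^{1/2}\,G_Q(v).\]
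\end{lemma}
\begin{proof}
Abbreviate $\mathsf N=\mathsf N_Q(\phi)$, $[\psi]=[\psi]_Q$, $\phi_j=\Pi_j\phi$, and $\xi=\psi+rv$. For every $j$,
\begin{align}
\label{eq:split}
V''(\phi+\xi)=b+3\lambda\big[(\phi_j+\xi)^2-\phi_j^2+Z+2(\phi-\phi_j)\xi\big].
\end{align}
We discard $b$, which is positive by Lemma~\ref{lem:twopoint}(b). Since $\omega\ge1/8$ and $\int_0^1(t+rv)^2dr\ge v^2/12$ for all real $t$, the first term in brackets satisfies
\begin{align}
\label{eq:quartic}
\int_0^1\omega(r)\int_Q(\phi_j+\xi)^2v^2\,dx\,dr\ge\frac1{96}\|v\|_4^4 .
\end{align}

To treat the last two terms, let $\osc_i(f)$ be the $L^1(Q)$ distance from $f$ to the functions that are constant on blocks of generation $i$. Telescoping gives
\begin{align}
\label{eq:telescope}
\Big|\int_Q(F-\Pi_jF)f\Big|\le\sum_{i\ge j}\|\Pi_{i+1}F-\Pi_iF\|_\infty\,\osc_i(f).
\end{align}
The blocks have bounded aspect ratio, so the discrete Poincar\'e and Sobolev inequalities give
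\[\osc_i(f)\le c2^{-i}\|\partial f\|_1,\qquad\|v-\Pi_iv\|_4\le c2^{-i/2}\|v\|_*,\qquad\|v\|_4\le c\|v\|_* .\]
The first of these implies that
\[\osc_i(v^2)\le c2^{-i}\|v\|_2\|v\|_*,\qquad\osc_i(v^3)\le c2^{-i}\|v\|_4^2\|v\|_* .\]
Comparing $\psi v^2$ with $(\Pi_i\psi)(\Pi_iv)^2$, we also have
\[\osc_i(\psi v^2)\le\|\psi-\Pi_i\psi\|_2\|v\|_4^2+2\|\psi\|_2\|v-\Pi_iv\|_4\|v\|_4\le c2^{-i/4}[\psi]\,\|v\|_*^2 .\]

Let $\delta=\min\{1/192,1/(24g)\}$. Equation~\ref{eq:telescope} with $j=0$, together with $|\Pi_0Z|\le\mathsf N$, gives
\begin{align}
\label{eq:Z}
\Big|\int_QZv^2\Big|\le c\,\mathsf N\|v\|_2\|v\|_*\le\delta\|v\|_*^2+K\mathsf N^2\|v\|_2^2 .
\end{align}
Since $\frac14-\frac1{36}=\frac29$, Equation~\ref{eq:telescope} also gives, uniformly in $r\in[0,1]$,
\begin{align}
\label{eq:cross}
2\Big|\int_Q(\phi-\phi_j)\,\xi v^2\Big|\le c\,\mathsf N(1+[\psi])2^{-2j/9}\big(\|v\|_*^2+\|v\|_4^4\big).
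\end{align}
Choose the least $j\ge0$ for which the prefactor in Equation~\ref{eq:cross} is at most $\delta$. Then
\[\|\phi_j\|_\infty^2\le\mathsf N^22^{j/18}\le K\mathsf N^3(1+[\psi])^{1/4}.\]

Combining this with Equations~\ref{eq:split}, \ref{eq:quartic}, \ref{eq:Z}, and \ref{eq:cross}, the left side of the lemma is at least
\[3\lambda\Big[\frac1{192}\|v\|_4^4-\mathsf w\|v\|_2^2-2\delta\|v\|_*^2\Big],\qquad\mathsf w:=K\mathsf N^3(1+[\psi])^{1/4}\ge1 .\]
Here $6\lambda\delta\le1/4$. Put $x=\|v\|_2^2$, so that $\|v\|_4^4\ge x^2/16$. It remains to observe that $\mathsf wx-cx^2\le K\mathsf w^2\,x/(1+x)$. This holds because the left side is positive only when $x<\mathsf w/c$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:defect}]
Let $\eps>0$. By Young's inequality, the coefficient of $G_Q(v)$ in Lemma~\ref{lem:pathwise} is at most $\eps[\psi]_Q+K_\eps\mathsf N_Q(\phi)^{12}$ in absolute value. Define
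\[W_Q(y)=\inf_\psi\big\{\eps[\psi]_Q+K_\eps\,\mathsf N_Q(y-\psi)^{12}\big\}.\]
Taking $\psi=0$ and applying Lemma~\ref{lem:moments} bounds $\E_\pi W_Q$ in terms of $g$ and $\eps$. The triangle inequality gives $|W_Q(y)-W_Q(y')|\le\eps[y-y']_Q$. By Equation~\ref{eq:local}, Equation~\ref{eq:lip} therefore holds when $\eps$ is a small universal multiple of $\ell$.

Apply Lemma~\ref{lem:pathwise} with $\phi=y-\psi$, and optimize over $\psi$ separately in each cell. Summing over cells gives
\[\int_0^1\omega(r)\int V''(y+rv)\,v^2\,dx\,dr\ge-\frac14\|v\|_{H^1}^2-\sum_QW_Q(y)G_Q(v).\]
Since $\int_0^1\omega\ge1/2$, the kinetic part of the Hessian contributes at least $\frac12\|v\|_{H^1}^2-\frac12\|v\|^2$. This proves Equation~\ref{eq:defect}.
\end{proof}

\section{Proof of the General Criterion}
\label{app:criterion}
Throughout this appendix, we work under the hypotheses of Proposition~\ref{prop:criterion}. We write $\mathsf H(\rho)=\KL(\rho\|\pi)$ and $\mathsf I(\rho)=\E_\rho\|\nabla\log(d\rho/d\pi)\|^2$. The Gaussian log-Sobolev inequality passes to Lipschitz images and to weak limits. Hence $\LS(I)\le K_0^2$, and in particular $\pi$ has all moments.

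\subsection{A Covariance Inequality in Nuclear Norm}
\begin{lemma}
\label{lem:nuclear}
Let $\Gamma=(\Gamma_Q)_Q$ be a bounded $C^1$ map, and let $\|\cdot\|_{\mathrm{nuc}}$ denote the sum of the singular values. Then
\[\sum_Q\Cov_\pi(W_Q,\Gamma_Q)\le\frac1{32}\,\E_\pi\|\nabla\Gamma\|_{\mathrm{nuc}} .\]
\end{lemma}
\begin{proof}
Truncating each $W_Q$ from above preserves Equation~\ref{eq:lip}. Multiplying $\Gamma$ by a cutoff at radius $R$ adds at most $O(1/R)$ to the right side. We may thus assume that $W$ is bounded and $\Gamma$ is compactly supported. Both sides are then continuous under weak convergence, so we may replace $\pi$ by the law of $T(Z)$, with $T$ a $K_0$-Lipschitz map into $\|\cdot\|_\circ$.

Let $Z_r=rZ+\sqrt{1-r^2}Z'$, where $Z'$ is an independent copy of $Z$. The Gaussian covariance identity reads
\[\sum_Q\Cov\big(W_Q(T(Z)),\Gamma_Q(T(Z))\big)=\int_0^1\E\Tr\big[\nabla(W\circ T)(Z_r)\,\nabla(\Gamma\circ T)(Z)^\top\big]\,dr .\]
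The first matrix has operator norm at most $K_0\ell$. The second has nuclear norm at most $K_0\|\nabla\Gamma(T(Z))\|_{\mathrm{nuc}}$. Since $K_0^2\ell=1/32$, the claim follows.
\end{proof}

\subsection{Comparing Two Entropies}
Call a probability measure \textit{regular} if its density with respect to $\pi$ is smooth, bounded between two positive constants, and has bounded gradient.

\begin{lemma}
\label{lem:compare}
Let $\rho$ and $\sigma$ be regular, let $u=\nabla\log(d\rho/d\pi)$, and let $\mathcal W$ be the $2$-Wasserstein distance between $\rho$ and $\sigma$ for the norm $\|\cdot\|$. Then
\[\frac78\big(\mathsf H(\rho)-\mathsf H(\sigma)\big)\le\E_\rho\langle u,A^{-1}u\rangle+(2K_1+1)\,\mathcal W^2+\frac14\,\mathcal W\sqrt{\mathsf I(\sigma)} .\]
\end{lemma}
\begin{proof}
Both measures have smooth positive densities. The Brenier map $y\mapsto y+v(y)$ from $\sigma$ to $\rho$ is therefore a smooth diffeomorphism, and its Jacobian $\mathsf J=I+\nabla v$ is symmetric and positive definite \cite{caff,cf}. Let $Y\sim\sigma$ and $X=Y+v(Y)$, and abbreviate $v=v(Y)$. Then $v$ has all moments and $\E\|v\|^2=\mathcal W^2$. Put $u'=\nabla\log(d\sigma/d\pi)$ and
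\[e(r)=U(Y+rv)-\log\det(I+r\nabla v),\qquad r\in[0,1].\]

Integration by parts against $\sigma$ and against $\rho$ gives, respectively,
\begin{align*}
\E\langle u'(Y),v\rangle&=\E\big[\langle\nabla U(Y),v\rangle-\Tr(\mathsf J-I)\big]=\E\,e'(0),\\
\E\langle u(X),v\rangle&=\E\big[\langle\nabla U(X),v\rangle-\Tr(I-\mathsf J^{-1})\big]=\E\,e'(1).
\end{align*}
These identities are justified by inserting increasing cutoffs. Monotone convergence applies to the nonnegative terms $\Tr\mathsf J$ and $\Tr\mathsf J^{-1}$, and dominated convergence applies to all others. In particular, both traces are integrable, and so is $\log\det\mathsf J$. The change of variables formula then gives $\mathsf H(\rho)-\mathsf H(\sigma)=\E[e(1)-e(0)]$. Integrating by parts in $r$, we obtain
\begin{align}
\label{eq:identity}
\frac78\big(\mathsf H(\rho)-\mathsf H(\sigma)\big)=\E\langle u(X),v\rangle-\frac18\E\langle u'(Y),v\rangle-\E\int_0^1\omega(r)e''(r)\,dr .
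\end{align}

Let $s_i>-1$ be the eigenvalues of $\nabla v$, and set $\Theta=\sum_i\min\{s_i^2,|s_i|\}$, which is integrable. The determinant contributes
\[\sum_i\int_0^1\frac{\omega(r)s_i^2}{(1+rs_i)^2}\,dr\ge\frac18\sum_i\frac{s_i^2}{1+s_i}\ge\frac{\Theta}{16}\]
to $\int\omega e''$. By Equation~\ref{eq:defect},
\begin{align}
\label{eq:second}
\int_0^1\omega(r)e''(r)\,dr\ge\frac14\langle v,Av\rangle-K_1\|v\|^2+\frac\Theta{16}-\sum_QW_Q(Y)G_Q(v).
\end{align}

We bound the last term by applying Lemma~\ref{lem:nuclear} to $\Gamma_Q(y)=G_Q(v(y))\,\frac{d\sigma}{d\pi}(y)$. Its Jacobian is
\[\nabla\Gamma=\frac{d\sigma}{d\pi}\,\big(G'(v)\nabla v+G(v)\otimes u'\big).\]
The rows of $G'(v)$ are the mutually orthogonal vectors $2v_Q/(1+\|v_Q\|^2)^2$. Hence $G'(v)$ has operator norm at most $1$ and Hilbert--Schmidt norm at most $2\|v\|$. Splitting $\nabla v$ spectrally according to whether $|s_i|\le1$, we find
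\[\|G'(v)\nabla v\|_{\mathrm{nuc}}\le2\|v\|\sqrt\Theta+\Theta\le\|v\|^2+2\Theta .\]
The term $G(v)\otimes u'$ has rank one. Since $G_Q(v)\le\|v_Q\|$, its nuclear norm is at most $\|v\|\|u'\|$. Finally, $\sum_Q\E_\pi\Gamma_Q\le\E\|v\|^2$. Lemma~\ref{lem:nuclear} and the bound $\E_\pi W_Q\le K_1$ now give
\begin{align}
\label{eq:absorb}
\E\sum_QW_Q(Y)G_Q(v)\le\Big(K_1+\frac1{32}\Big)\mathcal W^2+\frac{\E\Theta}{16}+\frac1{32}\,\mathcal W\sqrt{\mathsf I(\sigma)} .
\end{align}
Insert Equations~\ref{eq:second} and \ref{eq:absorb} into Equation~\ref{eq:identity}. The terms involving $\Theta$ cancel. The lemma follows from Cauchy--Schwarz and $\langle u,v\rangle-\frac14\langle v,Av\rangle\le\langle u,A^{-1}u\rangle$.
\end{proof}

The usual choice $\sigma=\pi$ would leave a term $(2K_1+1)\mathcal W^2$ that cannot be absorbed. We instead take $\sigma$ to be a short-time evolution of $\rho$.

\begin{proof}[Proof of Proposition~\ref{prop:criterion}]
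By standard approximation, it suffices to prove Equation~\ref{eq:lsi} for regular $\rho\ne\pi$. Let $\rho_\tau$ be the law at time $\tau$ of Equation~\ref{eq:langevin} with $P=I$, started from $\rho$. Since $\nabla^2U$ is bounded below, the gradient bound for the semigroup shows that each $\rho_\tau$ is regular. Put $\mathsf D(\tau)=\mathsf H(\rho)-\mathsf H(\rho_\tau)$. We use three standard facts \cite{ov,bgl}:
\[\mathsf D'(\tau)=\mathsf I(\rho_\tau),\qquad\mathcal W(\rho,\rho_\tau)^2\le\tau\,\mathsf D(\tau),\qquad\big(1-e^{-2\tau/K_0^2}\big)\mathsf H(\rho)\le\mathsf D(\tau)\le\mathsf H(\rho).\]

Let $\tau_0=1/(8(2K_1+1))$. Choose $\tau_1\in(0,\tau_0)$, depending only on $K_0$ and $K_1$, such that $(\tau_0/\tau_1)^4(1-e^{-2\tau_1/K_0^2})>1$. There is then some $\tau\in[\tau_1,\tau_0]$ with $\tau\mathsf D'(\tau)\le4\mathsf D(\tau)$. Otherwise we would have $\mathsf D(\tau_0)\ge(\tau_0/\tau_1)^4\mathsf D(\tau_1)>\mathsf H(\rho)$.

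For $\sigma=\rho_\tau$, we have $(2K_1+1)\mathcal W^2\le\mathsf D(\tau)/8$ and $\mathcal W\sqrt{\mathsf I(\sigma)}\le2\mathsf D(\tau)$. Lemma~\ref{lem:compare} gives $\mathsf D(\tau)/4\le\E_\rho\langle u,A^{-1}u\rangle$. Therefore
\[\mathsf H(\rho)\le\frac{4}{1-e^{-2\tau_1/K_0^2}}\;\E_\rho\langle u,A^{-1}u\rangle.\qedhere\]
\end{proof}

\section{Query Complexity Proofs}
\label{app:query}
\begin{proof}[Proof of Theorem~\ref{th:query}]
We work in the coordinates $z=C^{-1/2}\phi$ and keep the name $\pi$ for the target. The potential becomes $\frac12\|z\|^2+\Phi(z)$, where $\Phi=\int(V(\phi)-\frac12\phi^2)$ is an even quartic polynomial. The diffusion is
\[dz_t=-(z_t+\nabla\Phi(z_t))\,dt+\sqrt2\,dw_t,\]
and $\rho_0$ is standard Gaussian. Equation~\ref{eq:sums} and the Hausdorff--Young inequality give
\[\|\nabla^4\Phi\|_{\HS}^2=36\lambda^2L^2\int C(x)^4dx\le KL^2,\qquad\|C\|_{\HS}^2\le KL^2 .\]
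The odd derivatives of $\Phi$ have mean zero under both $\pi$ and $\rho_0$. Moreover,
\[\E_\pi\nabla^2\Phi=(b-1)C,\qquad\E_{\rho_0}\nabla^2\Phi=(m+3\lambda C(0)-1)C,\]
and both coefficients are bounded by Lemma~\ref{lem:twopoint}(b).

(i) Three applications of the Gaussian Poincar\'e inequality give $\E_{\rho_0}\|\nabla\Phi\|^2\le KL^2$. Since $d\rho_0/d\pi\propto e^\Phi$, Theorem~\ref{th:main} gives $\KL(\rho_0\|\pi)\le KL^2$. The same theorem gives the exponential decay.

(ii) Two applications of (F5), with the constant from Theorem~\ref{th:main}, give
\[\big\|\,\|\nabla^2\Phi\|_{\HS}\big\|_{L^p(\pi)}\le KpL,\qquad p\ge2 .\]
Let $\mathbb P_\pi$ and $\mathbb P$ be the path laws of the diffusion started from $\pi$ and $\rho_0$, respectively. Under $\mathbb P_\pi$, reversibility expresses $\nabla\Phi(z_t)-\nabla\Phi(z_0)$ as half the difference of a forward and a backward martingale \cite{lz}. Each has total quadratic variation $2\int_0^t\|\nabla^2\Phi(z_s)\|_{\HS}^2ds$. The Burkholder--Davis--Gundy inequality for continuous vector-valued martingales holds with constant $c\sqrt p$ in every dimension, so
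\[\|\nabla\Phi(z_t)-\nabla\Phi(z_0)\|_{L^{2p}(\mathbb P_\pi)}^2\le Kp^3L^2t .\]
Let $T=N\eta$, and define
\[\mathcal E_t=\int_0^t\big\|\nabla\Phi(z_s)-\nabla\Phi(z_{\eta\lfloor s/\eta\rfloor})\big\|^2ds .\]
Then $\|\mathcal E_T\|_{L^p(\mathbb P_\pi)}\le Kp^3L^2T\eta$.

Put $\delta=\eps/4$, and let $\mathcal B$ be the event $\{\mathcal E_T\ge\delta^2\}$. If $\eta\le\delta^2/(Kp^3L^2T)$ with $K$ large enough, Markov's inequality gives $\mathbb P_\pi(\mathcal B)\le e^{-p}$. Since $\KL(\mathbb P\|\mathbb P_\pi)=\KL(\rho_0\|\pi)\le KL^2$, the data processing inequality gives
\[\mathbb P(\mathcal B)\le\frac{KL^2+\log2}{p}.\]
This is at most $\delta$ for some $p$ of order $KL^2/\delta$, which we now fix.

Let $\mathbb Q$ be the path law, started from $\rho_0$, of the diffusion in which $\nabla\Phi$ is frozen on each time interval of length $\eta$. Its values at grid times have the law of the iterates of Algorithm~\ref{alg:fa}. Let $\mathbb Q'$ be the law of the process that uses the frozen drift until $\mathcal E_t$ reaches $\delta^2$ and the exact drift afterwards. Girsanov's theorem gives $\KL(\mathbb P\|\mathbb Q')\le\delta^2/4$, so $\mathrm{TV}(\mathbb P,\mathbb Q')\le\delta$. Moreover, $\mathrm{TV}(\mathbb Q,\mathbb Q')\le\mathbb Q'(\mathcal B)\le2\delta$.

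By (i) and Pinsker's inequality, $\mathrm{TV}(\rho_T,\pi)\le\delta$ for $T=K\log(2L/\eps)$. The total error is then at most $4\delta=\eps$. The constraint on $\eta=T/N$ can be met with
\[N\le Kp^3L^2T^2\delta^{-2}\le KL^8\eps^{-5}\log^2(2L/\eps).\qedhere\]
\end{proof}

\end{document}
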